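# The Hidden Risk of Time-Discretized Path Integral Control at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path integral controller that tests safety on a time mesh can leave the safe set without noticing. This paper computes that hidden risk exactly in the limit of low temperature $\lambda$, for an idealized controller with infinitely many rollouts. We treat smooth control-affine systems, possibly degenerate and noncommutative, whose noiseless optimal control is unique, satisfies a constraint qualification, and ends strictly inside the safe set. If the step size satisfies $h/\lambda\to c<\infty$, the hidden risk of the exact, Euler–Maruyama and Milstein propagators converges to an explicit function of $c$, the back-off, and the Lagrange multiplier of the state constraint. For exact propagation without back-off, $h\asymp\lambda$ is a sharp threshold whenever the noise acts across the boundary on a set charged by the multiplier: the risk tends to zero below it and to one above it. In the same setting, the classical boundary correction repairs the computed path integral but leaves a positive risk. Lévy areas do not affect the limit. For finely monitored Itô–Taylor schemes of strong order $\gamma$, the risk vanishes as soon as $h^\gamma\ll\lambda$.

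## I. INTRODUCTION

An optimal controller uses up whatever safety margin its simulator appears to offer. In path integral control [2] and its chance-constrained form (CC-PIC) [3], the closed-loop law is obtained by weighting rollouts with $\exp(-\text{cost}/\lambda)$. The temperature $\lambda$ is also the intensity of the noise. When $\lambda$ is small and an obstacle is in the way, the weighted paths press against the obstacle, where a discretized exit test is least reliable.

At a fixed noise level, that test is well understood. To leading order, discrete monitoring displaces the boundary by $\beta\approx0.5826$ standard deviations of one step. This was shown by Siegmund [4] and Broadie, Glasserman and Kou [5] in one dimension, and by Gobet and Menozzi [6] for diffusions. Asmussen, Glynn and Pitman [7] identified $\beta$ as the mean of a random gap $R$ between the continuous and discrete extrema of Brownian motion. Strong exit-time rates are due to Bouchard, Geiss and Gobet [8] and, at higher order, to Hoel and Ragunathan [9].

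Modali and Tanaka [1] recently carried these strong rates over to CC-PIC. Their work leaves two questions open. First, their closed-loop bound contains factors $e^{M/\lambda}$, with $M$ a bound on the cost, so at low temperature it requires an exponentially small step. Second, it compares the failure probability *reported* by the numerical controller with that of the exact controller. Safety depends on a third quantity, the probability that the true system fails under the numerical controller. In their Euler–Maruyama experiments this probability exceeds the tolerance.

We study the *hidden risk* $\rho$: the closed-loop probability that a path accepted as safe has in fact exited. The contributions below hold for smooth data under Assumptions 1–2, which require a unique noiseless optimum, no terminal contact, and a constraint qualification. No ellipticity, commutativity or anti-concentration hypothesis is made.

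1. We prove an exact limit law (Theorem 2). If $\lambda\to0$ and $h/\lambda\to c<\infty$, then
$$\rho\ \longrightarrow\ 1-\exp\Big(-\int_0^T \mathbb E\big[\big(\sqrt c\,\sigma(t)R+c\,e(t)-b(t)\big)_+\big]\,\mu(dt)\Big).\tag{1}$$
Here $\mu$ is the multiplier of the state constraint in the noiseless problem, $\sigma$ is the noise amplitude across the boundary, $he$ is the propagator's error in the constraint, and $\lambda b$ is the back-off.

2. For exact propagation with $\int\sigma\,d\mu>0$, we deduce a sharp threshold at $h\asymp\lambda$. We also show that the correction of [6] makes the path integral asymptotically correct without making the controller safe (Corollaries 2–3).

3. We show that the clearance of the exact controller's safe paths is asymptotically exponential on the scale $\lambda$ when $\mu\neq0$ (Corollary 1). For finely monitored Itô–Taylor schemes of order $\gamma$, the polynomial condition $h^\gamma\ll\lambda$ is enough to make $\rho$ vanish (Theorem 3).

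As in the closed-loop analysis of [1], expectations are exact and the control acts in continuous time. Sampling error is not considered.

Fixed-noise expansions do not give (1), because the path integrals vary on an exponential scale in $1/\lambda$ and discretization changes them by a factor of order one. Several other results are related. Low-temperature limits of discrete-time path integral control are studied in [10], [11], and sharp crossing asymptotics for a single bridge in [12]. Exponential fluctuations at an active constraint are familiar in finite dimensions [13]. Ferrari and Spohn [14] describe Brownian motion pressed against a curved barrier. Our proof avoids any such description of the conditioned path. It moves the boundary by Cameron–Martin shifts and compares monitoring rules by exchanging short Brownian bridges.

Section II states the problem. Sections III and IV localize it and develop the shifts. Section V proves the continuity correction, Section VI applies it to CC-PIC, and Section VII gives examples.

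### A. Notation

Limits are taken as $\lambda\to0$, and constants $C$ do not depend on $\lambda$. The supremum norm is $\|\cdot\|$. The mesh is $t_k=kh\wedge T$ for $0\le k\le N=\lceil T/h\rceil$. We write $\underline t$ for the last mesh point not after $t$, $[x]_t$ for the piecewise linear interpolation of mesh values, and $\Delta w_k=w_{t_{k+1}}-w_{t_k}$.

Let $(r_t)_{t\in\mathbb R}$ consist of two independent three-dimensional Bessel processes issued from $r_0=0$, and let $U$ be independent and uniform on $[0,1]$. Set $R=\min_{k\in\mathbb Z}r_{U+k}$. By [7], $\mathbb ER=\beta=-\zeta(1/2)/\sqrt{2\pi}$.

## II. PROBLEM FORMULATION

We consider the Itô equation
$$dX_t=f(X_t)\,dt+G(X_t)\,dw_t,\qquad w_t=\int_0^tu_s\,ds+\sqrt\lambda\,W_t,\qquad X_0=x_0,\tag{2}$$
with control cost $\frac12\int_0^T|u|^2dt$. This is the matched class of [1, Sec. V] with the control weight normalized to the identity. Under the rollout measure $\mathbb P$ we have $u=0$.

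The safe set is $\{g<0\}$, with $g(x_0)<0$, and the safe event is $S=\{g(X_t)<0\text{ for all }t\le T\}$. A safe path pays $\phi(X_T)$. Running costs are included by adding a state coordinate. Throughout, $f,G,g,\phi$ are smooth and bounded, with bounded derivatives of all orders.

### A. Numerical approximation

The propagator is either exact, $\hat Y_k=X_{t_k}$, or is given by $\hat Y_0=x_0$ and
$$\hat Y_{k+1}=\hat Y_k+f(\hat Y_k)(t_{k+1}-t_k)+G(\hat Y_k)\Delta w_k+\int_{t_k}^{t_{k+1}}K(\hat Y_k)[w_s-w_{t_k},dw_s].\tag{3}$$
Here $K[v,v']=\sum K_{ij}v_iv'_j$. The choice $K=0$ is Euler–Maruyama, $K_{ij}=(\partial G_j)G_i$ is Milstein, and the symmetrization of the latter is Milstein without Lévy areas. For a continuous back-off profile $b$, a rollout is accepted on the event
$$S_h=\{g(\hat Y_k)<-\lambda b(t_k)\text{ for all }k\}.$$

### B. Closed-loop law and hidden risk

The numerical relaxed cost $\mathcal L_h$ equals $\phi(\hat Y_N)$ on $S_h$. Off $S_h$ it is a bounded exit cost plus the chance-constraint multiplier $\eta$. The optimal law of $w$ for this cost has density proportional to $e^{-\mathcal L_h/\lambda}$ with respect to $\mathbb P$, and it is realized by an adapted control [2], [3], [15]. Conditioning it on $S_h$ removes $\eta$. We define
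$$d\mathbb Q_h\propto e^{-\phi(\hat Y_N)/\lambda}\mathbf 1_{S_h}\,d\mathbb P,\qquad d\mathbb Q\propto e^{-\phi(X_T)/\lambda}\mathbf 1_{S}\,d\mathbb P,\qquad \rho=\mathbb Q_h(S^c).\tag{4}$$
Let $p_h$ be the closed-loop probability of $S_h^c$, which is the failure probability the controller reports. For every $\eta$, the true failure probability satisfies
$$(1-p_h)\rho\ \le\ p_{\rm true}\ \le\ p_h+(1-p_h)\rho.\tag{5}$$
The upper bound is an equality for the exact propagator with $b=0$. Rollouts start at time $0$, so scheme (3) is not reset to the measured state along the way.

### C. Assumptions

Let $x^u$ solve $\dot x=f(x)+G(x)u$ from $x_0$. The noiseless problem is
$$V=\min\Big\{\tfrac12\|u\|_{L^2}^2+\phi(x^u_T):\ g(x^u_t)\le0\text{ for all }t\le T\Big\}.\tag{6}$$

**Assumption 1 (Unique optimum).** Problem (6) has a unique minimizer $u^*$, and its trajectory $x^*$ satisfies $g(x^*_T)<0$.

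Put $w^*_t=\int_0^tu^*$ and let $\mathcal C=\{t:g(x^*_t)=0\}\subset(0,T)$ be the contact set. Define
$$F_t=f+Gu^*_t,\qquad A(t)=\partial F_t(x^*_t),\qquad \nu(t)=(G^\top\nabla g)(x^*_t),\qquad\sigma=|\nu|.$$
With $\Psi$ the transition matrix of $A$, the linear responses to a control perturbation $v$ are
$$y^v(t)=\int_0^t\Psi(t,s)G(x^*_s)v_s\,ds,\qquad g^v(t)=\nabla g(x^*_t)\cdot y^v(t).\tag{7}$$

**Assumption 2 (Constraint qualification).** The restrictions $g^v|_{\mathcal C}$, for smooth $v$, are dense in $C(\mathcal C)$.

This holds if $\sigma>0$ on $\mathcal C$. Indeed, $\dot g^v$ equals $\nu\cdot v$ plus a linear function of $y^v$, so it can be prescribed by feedback near $\mathcal C$. Section VII checks a case with $\sigma=0$ on $\mathcal C$.

The next lemma is a form of the state-constrained maximum principle [16].

**Lemma 1.** *There is a unique finite measure $\mu\ge0$ on $\mathcal C$ such that*
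$$\int_0^Tu^*\cdot v\,dt+\nabla\phi(x^*_T)\cdot y^v(T)=-\int g^v\,d\mu\qquad\text{for all }v\in L^2.\tag{8}$$
*The measure $\sigma\mu$ has no atoms, $u^*$ is continuous and of bounded variation, and $\frac d{dt}g(x^*_t)=0$ on $\mathcal C$.*

*Proof.* Let $\ell(v)$ be the left side of (8). If $g^v<0$ on $\mathcal C$, then $u^*+rv$ is strictly feasible for small $r>0$, so $\ell(v)\ge0$. Choose $v_0$ with $g^{v_0}\le-1$ on $\mathcal C$. Adding multiples of $v_0$ to $\pm v$ gives $|\ell(v)|\le\ell(v_0)\sup_{\mathcal C}|g^v|$. Hence $g^v\mapsto-\ell(v)$ extends uniquely to a positive functional on $C(\mathcal C)$, which is $\mu$.

By Fubini's theorem,
$$u^*_s=-G(x^*_s)^\top\Big(\Psi(T,s)^\top\nabla\phi(x^*_T)+\int_{(s,T]}\Psi(t,s)^\top\nabla g(x^*_t)\,\mu(dt)\Big).\tag{9}$$
So $u^*$ has bounded variation and jumps by $\nu(s)\mu\{s\}$ at $s$. The derivative of $g(x^*)$ then jumps by $\sigma(s)^2\mu\{s\}\ge0$. At an interior maximum the left derivative is nonnegative and the right derivative is nonpositive. Both therefore vanish, and so does the jump. ∎

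## III. LOCALIZATION AND PROPAGATOR ERROR

Let $\mathbb P^*$ be the law of $w$ under the open-loop control $u^*$. A family of events is *exponentially small* if $\limsup\lambda\log(\text{probability})<0$, and *superexponentially small* if this limit is $-\infty$. We call a family $E$ *negligible* if, for some $\delta>0$,
$$\limsup\lambda\log\mathbb E\big[e^{-\phi(X_T)/\lambda};\,E,\ \max_tg(X_t)\le\delta\big]<-V.$$

**Lemma 2.** *(a) $\lim_{\delta\downarrow0}\liminf\lambda\log\mathbb E[e^{-\phi(X_T)/\lambda};\max_t g(X_t)<-\delta]\ge-V$.*

*(b) For every $\varepsilon>0$, the event $\|w-w^*\|+\|X-x^*\|\ge\varepsilon$ is negligible.*

*(c) Events that are exponentially small under $\mathbb P^*$ are negligible.*

*Proof.* By the Freidlin–Wentzell theorem [17, Sec. 5.6], $(w,X)$ satisfies a large deviation principle in the uniform topology. Its good rate function is $\frac12\|u\|_{L^2}^2$ at $(\int u,x^u)$ and infinite elsewhere. The lower bound at the strictly feasible controls $u^*+rv_0$ gives (a).

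For (b), apply the Laplace–Varadhan upper bound to the closed set where $\max g\le\delta$ and the distance to $(w^*,x^*)$ is at least $\varepsilon$. As $\delta\downarrow0$, the minimal cost on this set increases to its value at $\delta=0$. That value exceeds $V$, by compactness of level sets and Assumption 1.

For (c), use $d\mathbb P/d\mathbb P^*=\exp(-\lambda^{-1}(\int u^*\cdot dw-\frac12\|u^*\|_{L^2}^2))$. Since $u^*$ has bounded variation, $e^{-\phi(X_T)/\lambda}\,d\mathbb P/d\mathbb P^*\le e^{-(V-C\varepsilon)/\lambda}$ outside the event in (b). Take $\varepsilon$ small. ∎

The *error profile* $e$ of scheme (3) is defined by
$$\dot z=Az+\tfrac12\big(A\dot x^*-K(x^*)[u^*,u^*]\big),\qquad z(0)=0,\qquad e(t)=\nabla g(x^*_t)\cdot z(t).\tag{10}$$
For the exact propagator, $z=0$ and $e=0$. Let $\operatorname{osc}_k$ be the oscillation of $(w,X)$ on step $k$.

**Lemma 3.** *Let $h/\lambda\to c\in[0,\infty)$ and $\varepsilon>0$.*

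*(a) The event $\max_k(\operatorname{osc}_k+|X_{t_k}-\hat Y_k|)>\varepsilon$ is superexponentially small under $\mathbb P$.*

*(b) Outside an event that is exponentially small under $\mathbb P^*$, we have $\sum_k\operatorname{osc}_k^2\le C\lambda$, with $C$ independent of $\varepsilon$, and*
$$\max_k|X_{t_k}-\hat Y_k-hz(t_k)|\le\varepsilon\lambda,\tag{11}$$
$$\sup_t\big|g(X_t)-[g(X)]_t-(G^\top\nabla g)(X_{\underline t})\cdot(w_t-[w]_t)\big|\le\varepsilon\lambda.\tag{12}$$

*Proof.* Under both measures, $(w,X)$ has bounded drift and diffusion coefficient $O(\sqrt\lambda)$. Thus $\operatorname{osc}_k\le Ch+\sqrt{\lambda h}\,\zeta_k$, where $e^{\zeta_k^2/C}$ has conditional mean at most $2$ given the past. By Chebyshev's inequality, the events $\sum\operatorname{osc}_k^2>C\lambda$ (for large $C$) and $\max\operatorname{osc}_k^2>\varepsilon\lambda$ are exponentially small. The event $\max\operatorname{osc}_k>\varepsilon$ is superexponentially small.

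(a) Interpolate (3) by stopping its increments at time $t$, and put $\xi=X-\hat Y$. While the step oscillations of $w$ are at most $1$, the coefficients of $\hat Y$ are bounded. So for each $r\in(0,1)$ it is superexponentially unlikely that $w$, $X$ or $\hat Y$ oscillates by $r$ within a step. Until this happens, the coefficients of $dt$ and $dw$ in $d\xi$ are at most $C(r+|\xi_t|)$. As in [17, Sec. 5.6], Itô's formula bounds the mean of the stopped process $(r^2+|\xi_t|^2)^{1/\lambda}$ by $(Cr)^{2/\lambda}$. Hence $|\xi|$ reaches $\varepsilon$ before that time with probability at most $(Cr/\varepsilon)^{2/\lambda}$. Let $r\downarrow0$.

(b) Write $dw=u^*dt+\sqrt\lambda\,dW^*$. At mesh times $t$,
$$\xi_t=\int_0^t\big(F_s(X_{\underline s})-F_s(\hat Y_{\underline s})\big)ds+\int_0^t\big(F_s(X_s)-F_s(X_{\underline s})-K(\hat Y_{\underline s})[w_s-w_{\underline s},u^*_s]\big)ds+\sqrt\lambda\int_0^tH\,dW^*,$$
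where $|H|\le C(|\xi_{t_k}|+\operatorname{osc}_k)$ on step $k$.

In the second integral, linearize $F_s$ at $X_{\underline s}$. The total error is $O(h\sum\operatorname{osc}_k^2)=o(\lambda)$. Then split the increments of $X$ and $w$ into drift and noise. By the stochastic Fubini theorem, the noise parts add an $O(h)$ term to $H$. The drift parts equal
$$\frac h2\int_0^t\big(A\dot x^*-K(x^*)[u^*,u^*]\big)ds+h\,O\Big(\|X-x^*\|+\max_{t_k<t}|\xi_{t_k}|\Big)+o(h).$$

Stop at the first mesh time at which $|\xi|>(c\|z\|+1)\lambda$. On $\{\sum\operatorname{osc}_k^2\le C\lambda\}$, the stopped martingale has quadratic variation at most $C\lambda^3$. By the exponential martingale inequality, it exceeds $\varepsilon'\lambda$ there with probability at most $Ce^{-\varepsilon'^2/(C\lambda)}$. The same inequality and Gronwall's lemma show that $\|X-x^*\|>\varepsilon'$ is exponentially small.

Outside these events, the first integrand is $(A(s)+O(\varepsilon')+o(1))\xi_{\underline s}$. Gronwall's lemma gives $|\xi-hz|\le C\varepsilon'\lambda$ at all mesh times up to and including the stopping time. For small $\varepsilon'$ no stopping occurs, which proves (11).

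Finally, on step $k$,
$$g(X_t)=g(X_{t_k})+\nabla g(X_{t_k})\cdot\big(f(X_{t_k})(t-t_k)+G(X_{t_k})(w_t-w_{t_k})+M_t-M_{t_k}\big)+O(h^2+\operatorname{osc}_k^2),$$
where $M=\sqrt\lambda\int(G(X_s)-G(X_{\underline s}))\,dW^*$. As above, $\|M\|\le\varepsilon'\lambda$ outside an exponentially small event. Subtracting the linear interpolation gives (12). ∎

Each path integral below has a weight built from $X_T$ or from a numerical endpoint, and a constraint at level $O(\sqrt\lambda)$. By Lemmas 2(a) and 3(a), each is at least $e^{-(V+o(1))/\lambda}$. A negligible event therefore carries a vanishing fraction of it, uniformly over such levels.

## IV. BOUNDARY SHIFTS

In this section and in Lemma 8, $h/\lambda\to c\in(0,\infty)$. Let $Y$ be the Euler scheme, with error profile $e_0$, and set
$$\Gamma_t=[g(Y)]_t+(G^\top\nabla g)(Y_{\underline t})\cdot(w_t-[w]_t).$$
Lemmas 2–3 and a diagonal argument give events $\mathcal G$ that carry a fraction $1-o(1)$ of all our path integrals, and on which, uniformly,
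$$\sum_k|\Delta w_k|\le C,\qquad\|w-w^*\|+\|[Y]-x^*\|=o(1),\tag{13}$$
$$g(X_t)=\Gamma_t+\lambda c\,e_0(t)+o(\lambda),\qquad\phi(X_T)=\phi(Y_N)+\lambda\cdot\mathrm{const}+o(\lambda).\tag{14}$$
The first bound follows from the Cauchy–Schwarz inequality, since $N\le C/\lambda$.

A *rule* is a pair $\mathbf a=(a,a^\circ)$ of continuous functions on $[0,T]$, at most one of which may be identically $+\infty$. Adding a function to a rule adds it to both members. Define
$$\mathcal S(\mathbf a)=\{\Gamma_t<\lambda a(t)\ \forall t,\ \ \Gamma_{t_k}<\lambda a^\circ(t_k)\ \forall k\},\qquad Z(E)=\mathbb E[e^{-\phi(Y_N)/\lambda};E],$$
and write $Z(\mathbf a)=Z(\mathcal S(\mathbf a))$.

### A. The price of moving the boundary

**Lemma 4.** *Let $v$ be deterministic and constant on steps, with $\|v\|_{L^1}\le C$, and let $0\le r\le\lambda^{-1/2}$. Let primes denote quantities computed from $w'=w+\lambda r\int_0^\cdot v$. Uniformly on $\mathcal G$ and in $v,r$,*
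$$Y'_k-Y_k=\lambda r\,(y^v(t_k)+o(1)),\qquad\Gamma'_t-\Gamma_t=\lambda r\,(g^v(t)+o(1)).\tag{15}$$
*If the shift maps $E\subset\mathcal G$ into $E'$, then*
$$Z(E')\ge\mathbb E\Big[\exp\Big(-\frac{\phi(Y_N)}\lambda-r\Big(\int v\cdot dw+\nabla\phi(x^*_T)\cdot y^v(T)+o(1)\Big)-\frac{\lambda r^2}2\|v\|_{L^2}^2\Big);E\Big].\tag{16}$$

*Proof.* The quotients $U_k=(Y'_k-Y_k)/(\lambda r)$ satisfy
$$U_{k+1}=U_k+\Big((t_{k+1}-t_k)\,\overline{\partial f}+\sum_i\Delta w_k^i\,\overline{\partial G_i}\Big)U_k+(t_{k+1}-t_k)\,G(Y'_k)v_{t_k},$$
where the Jacobians are averaged over the segment from $Y_k$ to $Y'_k$. By (13), $U$ is bounded and has bounded variation. In particular, $Y'$ is also within $o(1)$ of $x^*$.

Evaluating all coefficients at $x^*_{t_k}$ therefore changes the summed recursion by $o(1)$. Replacing $\Delta w_k$ by $\Delta w^*_k$ changes it by $O(\|w-w^*\|)$, by summation by parts. Gronwall's lemma gives the first relation in (15). The second follows because $w'-[w']=w-[w]=o(1)$. The Cameron–Martin formula now gives (16). ∎

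**Lemma 5.** *For a rule $\mathbf a$ and a continuous function $\alpha$, uniformly in $0\le r\le\lambda^{-1/2}$,*
$$\log\frac{Z(\mathbf a+r\alpha)}{Z(\mathbf a)}=r\int\alpha\,d\mu+o(1+r).\tag{17}$$

*Proof.* Given $\delta>0$, Assumption 2 provides a smooth $v$ with $\alpha-2\delta<g^v<\alpha-\delta$ near $\mathcal C$. Shift by its step approximation. Away from $\mathcal C$, $\Gamma'$ stays below a negative constant. So by (15), the shift maps $\mathcal S(\mathbf a)\cap\mathcal G$ into $\mathcal S(\mathbf a+r\alpha)$.

On $\mathcal G$ we have $\int v\cdot dw=\int v\cdot u^*dt+o(1)$. By (8) and (16), the left side of (17) is at least $r\int(\alpha-2\delta)\,d\mu-o(1+r)$. For the reverse inequality, start from $\mathbf a+r\alpha$ and use $-\alpha$. ∎

### B. Short-time regularity

Large deviations do not control the conditioned path over a few steps, but localized shifts do. Put
$$\Lambda=(\log1/\lambda)^{2/3},\qquad n=\lfloor\lambda^{-1/20}\rfloor.$$
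Then $e^{C\Lambda}=\lambda^{-o(1)}$, while $e^{-\Lambda^2/C}$ is smaller than every power of $\lambda$.

**Lemma 6.** *Fix a rule $\mathbf a$ and $\delta,L,\sigma_0>0$. There is a deterministic offset $i=i(\lambda)$ such that the paths with the following properties carry a fraction $1-o(1)$ of $Z(\mathbf a)$.*

- *(R1) On every step in $[0,t_{N-1}]$, the oscillation of $w$ is at most $C\lambda\Lambda$.*
- *(R2) On every interval of length $nh$ in $[0,t_{N-1}]$, the oscillation of $w-w^*$ is at most $\delta\lambda n$.*
- *(R3) $g(Y_k)<-L\lambda$ whenever $k\equiv i\pmod n$ and $\sigma(t_k)\ge\sigma_0$.*

*Proof.* Let $C_1>0$ bound the finite members of $\mathbf a$, so that $\mathcal S_0=\mathcal S(\infty,C_1)$ contains $\mathcal S(\mathbf a)$. Let $\mathbb Q_0=Z(\cdot\cap\mathcal S_0)/Z(\mathcal S_0)$. Its density depends only on the increments $\Delta w_k$, so the bridges $w-[w]$ keep their law. Hence
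$$\mathbb Q_0(\|w-[w]\|>\lambda\Lambda)\le CNe^{-\Lambda^2/C}.$$
With Lemma 5, this gives $Z(\mathcal S_0)\le2Z(\mathbf a+C\Lambda)\le e^{C\Lambda}Z(\mathbf a)$. It thus suffices to bound the $\mathbb Q_0$-probability of each failure within $\mathcal G$ by a positive power of $\lambda$.

*Proof of (R1) and (R2).* Fix $\delta'>0$. Let $I=[s,s']$ consist of at most $n$ full steps, and let $\omega$ be a unit vector. We claim that, uniformly for small $\lambda$ and $0\le r\le\lambda^{-1/2}$,
$$\mathbb E_{\mathbb Q_0}\Big[\exp\Big(r\,\omega\cdot\Big(\frac{w_{s'}-w_s}{|I|}-u^*_s\Big)\Big);\mathcal G\Big]\le\exp\Big(C\delta'r+\frac{2\lambda r^2}{|I|}\Big).\tag{18}$$

The constraint response (7) to $\omega\mathbf 1_I/|I|$ is $\alpha\chi+o(1)$, where
$$\alpha(t)=\nabla g(x^*_t)\cdot\Psi(t,s)G(x^*_s)\omega,\qquad\chi(t)=|I\cap[0,t]|/|I|.$$
Let $\psi$ be the piecewise linear cutoff equal to $1$ for $|t-s|\le l$ and to $0$ for $|t-s|\ge2l$. Once $|I|\le l$, the function $\alpha_-=(1-\psi)\alpha\mathbf 1_{(s,T]}-\psi|\alpha|$ is a continuous minorant of $\alpha\chi$. We have $|\alpha(t)|\le\sigma(t)+C|t-s|$, and $\sigma\mu$ has no atoms. We can therefore fix $l$ so that, for all $s$ and $\omega$,
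$$\int\alpha_-\,d\mu\ge\int_{(s,T]}\alpha\,d\mu-\delta'.$$

The functions $\alpha_-$ form a precompact family. So we can choose $v_1$, from a finite set of smooth functions, with $\alpha_--2\delta'<g^{v_1}<\alpha_--\delta'$ on a fixed neighborhood of $\mathcal C$. The shift along the step approximation of $v=v_1-\omega\mathbf 1_I/|I|$ maps $\mathcal S_0\cap\mathcal G$ into $\mathcal S_0$. By (8) and (9), on $\mathcal G$,
$$-\int v\cdot dw-\nabla\phi(x^*_T)\cdot y^v(T)\ \ge\ \omega\cdot\Big(\frac{w_{s'}-w_s}{|I|}-u^*_s\Big)-C\delta'.$$
Now (16) gives (18).

Apply (18) to single steps, with $r$ a small multiple of $\Lambda$. Chebyshev's inequality, a union bound and the bridge estimate give (R1). Next apply it to intervals of $\lfloor\sqrt n\rfloor$ steps, with $r=\Lambda^2$. Outside an event smaller than every power of $\lambda$, the mean slope of $w-w^*$ on each such interval is at most $C\delta'$. Since $\sqrt n\,\Lambda=o(n)$, this and (R1) give (R2) for small $\delta'$.

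*Proof of (R3).* Only times $t_k$ near $\mathcal C$ matter. For such $k$ with $\sigma(t_k)\ge\sigma_0$, let $E_k$ be the part of $\mathcal S_0\cap\mathcal G$ where (R1) holds and $g(Y_k)\ge-L\lambda$. Shift with $r=L+C_1+2$ and
$$v=\frac{\nu(t_k)}{h\,\sigma(t_k)^2}\big(\mathbf 1_{[t_{k-1},t_k)}-\mathbf 1_{[t_k,t_{k+1})}\big).$$
Then $g^v(t_k)=1+o(1)$, and $y^v(t_j)=o(1)$ for $j\ne k$. Thus $E_k$ is mapped into the subset $E'_k$ of $\mathcal S(\infty,C_1+r+1)$ on which $k$ is the *only* index with $g(Y_k)\ge\lambda(C_1+1)$.

By (16) and (R1), $Z(E_k)\le e^{C\Lambda}Z(E'_k)$. The sets $E'_k$ are disjoint, so Lemma 5 gives $\sum_k\mathbb Q_0(E_k)\le e^{C\Lambda}$. Some residue class modulo $n$ contributes at most $e^{C\Lambda}/n$. ∎

## V. CONTINUITY CORRECTION AT LOW TEMPERATURE

We now show that a rule matters only through its *effective level*
$$\theta_{\mathbf a}(t)=\mathbb E\min\big(a(t),\,a^\circ(t)+\sqrt c\,\sigma(t)R\big).$$

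### A. One Brownian bridge

Let $B$ be a Brownian bridge on $[0,n]$ from $-x$ to $-y$, with volatility $\varsigma>0$. Let $M$ be its maximum, $M^\circ$ its maximum over the integers, and $\Theta=M-M^\circ$. For constant rules $(a_j,a_j^\circ)$, $j=1,2$, put
$$\mathcal A_j=\{M<a_j,\ M^\circ<a^\circ_j\},\qquad\theta_j=\mathbb E\min(a_j,a_j^\circ+\varsigma R).$$

**Lemma 7.** *Fix $\varepsilon>0$ and a bound on $\varsigma$ and on the absolute values of the finite thresholds. There are $\varsigma_0,\varepsilon_0,L>0$ such that the following holds for large $n$. Suppose that $\mathcal A_1\ne\emptyset$, $\theta_1+\varepsilon\le\theta_2$ and $x+y\le n/L$. Suppose also that $\varsigma<\varsigma_0$ or $\min(x,y)\ge L$. Then*
$$\mathbb P(\mathcal A_2\setminus\mathcal A_1)\ge(1+\varepsilon_0)\,\mathbb P(\mathcal A_1\setminus\mathcal A_2)+n^{-2}e^{-n/\varsigma^2}.\tag{19}$$

*Proof.* We use the classical decomposition at the maximum; see [7]. For $m>-\min(x,y)$, the density of $M$ is
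$$\pi(m)=\frac{2(x+y+2m)}{\varsigma^2n}\exp\Big(-\frac{2(x+m)(y+m)}{\varsigma^2n}\Big).$$
Given $M=m$, the time $\tau$ of the maximum has density proportional to $q_{x+m}(t)\,q_{y+m}(n-t)$, where $q_x(t)=x(2\pi\varsigma^2t^3)^{-1/2}e^{-x^2/(2\varsigma^2t)}$. Given also $\tau$, the two halves of $m-B$ are independent three-dimensional Bessel bridges from $0$ to $x+m$ and to $y+m$. Each is the norm of a three-dimensional Brownian bridge.

One of the slopes $(x+m)/\tau$ and $(y+m)/(n-\tau)$ is at most $(x+y+2m)/n$. Evaluate that half at the integer nearest to $\tau$ on its side. This shows that, given $M=m$,
$$\Theta\ \text{ is stochastically dominated by }\ \frac{x+y+2m}n+\varsigma|\mathcal N|,\tag{20}$$
where $\mathcal N$ is standard normal in $\mathbb R^3$.

*Small volatility.* Translate the levels so that $\min(a_1,a_1^\circ)=0$. Then $x,y>0$ and $\mathcal A_1\subset\{M^\circ<0\}$. Put $\varepsilon_1=\varepsilon/2$. If $\beta\varsigma\le\varepsilon_1$, then $\mathcal A_2\supset\{M<\varepsilon_1\}$. For large $L$ and $n$, (20) gives
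$$\mathbb P(\Theta>m\mid M=m)\le\mathbb P(\varsigma|\mathcal N|>m/2)\qquad(m\ge\varepsilon_1/2).$$
The function $\pi(m)/m$ decreases on $(0,\infty)$. Hence, for $\varsigma<\varsigma_0(\varepsilon)$,
$$\mathbb P(\mathcal A_1\setminus\mathcal A_2)\le\pi(\varepsilon_1)\int_{\varepsilon_1}^\infty\frac m{\varepsilon_1}\,\mathbb P(\varsigma|\mathcal N|>m/2)\,dm\le\frac{\varepsilon_1\pi(\varepsilon_1)}{32},$$
$$\mathbb P(\mathcal A_2\setminus\mathcal A_1)\ge\int_{\varepsilon_1/2}^{\varepsilon_1}\pi(m)\,\mathbb P(\Theta\le m\mid M=m)\,dm\ge\frac{\varepsilon_1\pi(\varepsilon_1)}8.$$
Since $\pi(\varepsilon_1)\ge e^{-n/\varsigma^2}/(Cn)$, (19) follows for any $\varepsilon_0\le1$.

*Volatility at least $\varsigma_0$.* Consider any sequence of admissible parameters with $L\to\infty$, along which $\varsigma$ and the thresholds converge. We first show that, given $M=m$, $\Theta$ converges in law to $\varsigma R$.

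The identities $q_x(t)/t=-\varsigma^2\partial_x(q_x(t)/x)$ and $q_x*q_y=q_{x+y}$ give
$$\mathbb E\Big[\frac{x+m}\tau\,\Big|\,M=m\Big]\le\frac{\varsigma^2}{x+m}+\frac{x+y+2m}n\to0.$$
The same holds for the other slope, and so $\tau$ and $n-\tau$ tend to infinity in probability. The logarithmic derivative of the density of $\tau$ is small wherever both slopes are small. Thus $\tau$ modulo $1$ becomes uniform. The two Bessel bridges converge on bounded intervals to Bessel processes.

Remote integers do not affect the minimum. Consider one at distance $j$ from $\tau$ and $j'$ from the end of its half. There the Bessel bridge is the norm of a Gaussian vector with variance at least $\varsigma^2\min(j,j')/2$ per coordinate. It lies below a fixed level with probability $O(\min(j,j')^{-3/2})$, which is summable. For bounded $j'$, the mean of that vector tends to infinity. This proves the convergence of $\Theta$.

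Now write
$$\frac{\mathbb P(\mathcal A_j)-\mathbb P(M<0)}{\pi(0)}=\int\frac{\pi(m)}{\pi(0)}\Big(\mathbb P\big(m<\min(a_j,a_j^\circ+\Theta)\mid M=m\big)-\mathbf 1_{m<0}\Big)dm.$$
The integrand vanishes for $m<-C$. The ratio $\pi(m)/\pi(0)$ tends to $1$ locally uniformly and is at most $1+m$ for $m>0$. By (20), dominated convergence applies, and the integral is $\theta_j+o(1)$. The same domination gives $\mathbb P(\mathcal A_1\setminus\mathcal A_2)\le C\pi(0)$.

For large $L$ we therefore have $\mathbb P(\mathcal A_2)-\mathbb P(\mathcal A_1)\ge\varepsilon\pi(0)/2$. Since $\pi(0)\ge e^{-n/\varsigma^2}/(Cn)$, (19) follows for small $\varepsilon_0$. ∎

### B. Exchanging bridges

Exchanging a bridge perturbs all later states, and there are many bridges. The factor $1+\varepsilon_0$ in (19) pays for this.

**Lemma 8.** *If $\theta_{\mathbf a_1}<\theta_{\mathbf a_2}$ on $[0,T]$, then $\limsup Z(\mathbf a_1)/Z(\mathbf a_2)\le1$.*

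*Proof.* Choose $\varepsilon$ with $\theta_{\mathbf a_1}+6\varepsilon\le\theta_{\mathbf a_2}$, and take $\varsigma_0,\varepsilon_0,L$ from Lemma 7. By Lemma 1, $\mathcal C$ has a compact neighborhood $\mathcal U\subset(0,T)$ on which $c\,|\frac d{dt}g(x^*_t)|\le1/(100L)$.

Apply Lemma 6 to $\mathbf a_1$, with small $\delta$, with $L+1$ in place of $L$, and with $\sigma_0=\varsigma_0/(2\sqrt c)$. Call a path *regular* if it lies in $\mathcal S(\mathbf a_1)\cap\mathcal G$ and satisfies (R1)–(R3). A *block* is an interval $[t_k,t_{k+n}]\subset\mathcal U$ with $k\equiv i\pmod n$. The blocks cover a fixed neighborhood of $\mathcal C$.

*Step 1: frozen coefficients.* On a block, define for $0\le s\le n$
$$B_s=\lambda^{-1}\Big(g(Y_k)+\nabla g(Y_k)\cdot\big(f(Y_k)sh+G(Y_k)(w_{t_k+sh}-w_{t_k})\big)\Big).$$
Under $\mathbb P$, given the past and the increment of $w$ over the block, $B$ is a Brownian bridge with volatility $\varsigma=|G^\top\nabla g|(Y_k)\sqrt{h/\lambda}$. Let $\mathcal A_1,\mathcal A_2$ be its events for the constant rules $\mathbf a_1(t_k)+\varepsilon$ and $\mathbf a_2(t_k)-2\varepsilon$.

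Call the block *tame* if $w$ oscillates by at most $\lambda n^3$ on it. The step oscillations then sum to at most $\lambda n^4$. So freezing the coefficients at $Y_k$ changes $Y$ by $O(\lambda^2n^8)$ on the block, and $\Gamma=\lambda B+O(\lambda^2n^8)$ there. All blocks of a regular path are tame.

*Step 2: the exchange.* Call a block *active* if its increment is at most $\lambda n^2$, if $\varsigma\ge1/n$, and if the hypotheses of Lemma 7 hold. These conditions depend only on the past and the increment. An active block fails to be tame with conditional probability at most $Ce^{-n^5/C}\le n^{-2}e^{-n^3}$. By (19), conditionally,
$$\mathbb P\big((\mathcal A_2\setminus\mathcal A_1)\cap\{\text{tame}\}\big)\ge(1+\varepsilon_0)\,\mathbb P(\mathcal A_1\setminus\mathcal A_2).$$

Build a new path $w'$ as follows. In each active block where $\mathcal A_1\setminus\mathcal A_2$ occurs, keep the increment and resample the bridge of $w$ from its conditional law on $(\mathcal A_2\setminus\mathcal A_1)\cap\{\text{tame}\}$. Change nothing else. All frozen coefficients are those of the original path. Let $J$ be the number of exchanges.

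Restrict to $\mathcal A_1$ in an active block. The law of the new bridge then agrees with the original law on $\mathcal A_1\cap\mathcal A_2$. It is at most $(1+\varepsilon_0)^{-1}$ times that law on $\mathcal A_2\setminus\mathcal A_1$, and it vanishes elsewhere. Integrating out the blocks from last to first gives, for every functional $H\ge0$,
$$\mathbb E\big[(1+\varepsilon_0)^JH(w');\ \mathcal A_1\text{ holds in all active blocks}\big]\le\mathbb E\,H(w).\tag{21}$$

*Step 3: the new path nearly obeys the second rule.* Let $w$ be regular. Then $\mathcal A_1$ holds in every block, $\theta_1+\varepsilon\le\theta_2$, and the increment bound holds. By (R3), $x,y\ge L$ whenever $\varsigma\ge\varsigma_0$. An inactive block is therefore of one of two kinds.

- If $x+y>n/L$, use (R2) and the choice of $\mathcal U$. They bound the oscillation of $B$ by $n/(10L)$, so $M<-n/(3L)$.
- If $\varsigma<1/n$, then (R1) gives $\Theta=o(1)$, and each $\theta_j$ is within $o(1)$ of $\min(a_j,a_j^\circ)$.

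In both cases $\mathcal A_2$ holds. After the exchange, it holds in every block.

An exchanged block keeps its increment, so it adds $O(\lambda^2n^8)$ to $Y'-Y$. By (13), later steps amplify this by a bounded factor. Thus $Y'-Y=O(J\lambda^2n^8)$ at block endpoints and outside the blocks. Since $J\le C/(\lambda n)$, this difference is $o(1)$, and the constraint stays inactive outside the blocks. By Step 1,
$$w'\in\mathcal S(\mathbf a_2-\varepsilon+CJ\lambda n^8),\qquad|\phi(Y'_N)-\phi(Y_N)|\le CJ\lambda^2n^8.$$

*Step 4: summation.* Since $\lambda n^9\to0$, (21) shows that regular paths with $J\le n$ contribute at most $(1+o(1))Z(\mathbf a_2)$ to $Z(\mathbf a_1)$. For $n<j\le C/(\lambda n)$ we have $Cj\lambda n^8\le\lambda^{-1/2}$. By (21) and Lemma 5, regular paths with $J=j$ contribute at most
$$(1+\varepsilon_0)^{-j}e^{Cj\lambda n^8}Z(\mathbf a_2+Cj\lambda n^8)\le2(1+\varepsilon_0)^{-j}e^{C'j\lambda n^8}Z(\mathbf a_2).$$
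These terms sum to $o(Z(\mathbf a_2))$. Lemma 6 completes the proof. ∎

### C. The ratio limit

We return to the true diffusion. For a rule $(a,a^\circ)$, define
$$\mathcal Z(a,a^\circ)=\mathbb E\big[e^{-\phi(X_T)/\lambda};\ g(X_t)<\lambda a(t)\ \forall t,\ \ g(X_{t_k})<\lambda a^\circ(t_k)\ \forall k\big].$$

**Theorem 1 (Low-temperature continuity correction).** *Under Assumptions 1–2, if $h/\lambda\to c\in[0,\infty)$, then for every rule,*
$$\frac{\mathcal Z(a,a^\circ)}{\mathcal Z(0,\infty)}\ \longrightarrow\ \exp\int\mathbb E\min\big(a(t),\,a^\circ(t)+\sqrt c\,\sigma(t)R\big)\,\mu(dt).$$

*Proof.* Let $c>0$. The rules $(\theta_{\mathbf a}\pm\varepsilon,\infty)$ have effective levels $\theta_{\mathbf a}\pm\varepsilon$. By Lemma 8, $Z(\mathbf a)$ lies asymptotically between their path integrals. Lemma 5 and $\varepsilon\downarrow0$ then give $Z(\mathbf a)/Z(0,\infty)\to\exp\int\theta_{\mathbf a}\,d\mu$.

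By (14), up to a factor $1+o(1)$ and a constant that does not depend on the rule, $\mathcal Z(\mathbf a)$ lies between $Z(\mathbf a-ce_0-\varepsilon)$ and $Z(\mathbf a-ce_0+\varepsilon)$. The constant and the shift $ce_0$ cancel in the ratio. This proves the theorem for $c>0$. It also covers all rules with $a^\circ=\infty$, which do not involve the mesh.

Let $c=0$. The rule $(\min(a,a^\circ),\infty)$ gives the lower bound. For the upper bound, keep only $T$ and every $\lceil c'\lambda/h\rceil$-th mesh point. Apply the case $c'>0$ and let $c'\downarrow0$. ∎

Taking $a=-r$ and $a^\circ=\infty$ gives the law of the clearance.

**Corollary 1.** *Under Assumptions 1–2, for every $r\ge0$,*
$$\mathbb Q\big(\max_tg(X_t)<-\lambda r\big)\to e^{-r\mu([0,T])}.$$

## VI. CLOSED-LOOP RISK IN CHANCE-CONSTRAINED PATH INTEGRAL CONTROL

### A. The limit law

**Theorem 2 (Hidden risk).** *Suppose Assumptions 1–2 hold and $h/\lambda\to c\in[0,\infty)$. Let the propagator be exact, Euler–Maruyama, or Milstein with or without Lévy areas, and let $e$ be its error profile (10). Then, for every continuous back-off $b$,*
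$$\rho\ \longrightarrow\ 1-\exp\Big(-\int\mathbb E\big[(\sqrt c\,\sigma(t)R+c\,e(t)-b(t))_+\big]\,\mu(dt)\Big).$$

*Proof.* Fix $\varepsilon>0$. By Lemma 2 and (11), outside a negligible event we have
$$|g(\hat Y_k)-g(X_{t_k})+\lambda c\,e(t_k)|\le\varepsilon\lambda\quad\text{for all }k,$$
and $(\phi(\hat Y_N)-\phi(X_T))/\lambda$ is within $\varepsilon$ of a constant. There, $S_h$ lies between the events of the rules $(\infty,ce-b\pm\varepsilon)$ for $g(X)$. Likewise, $S_h\cap S$ lies between those of $(0,ce-b\pm\varepsilon)$.

Put $\Xi_t=\sqrt c\,\sigma(t)R+ce(t)-b(t)$. Theorem 1 and $\varepsilon\downarrow0$ give
$$1-\rho\to\exp\int\big(\mathbb E\min(0,\Xi_t)-\mathbb E\,\Xi_t\big)\mu(dt)=\exp\Big(-\int\mathbb E[(\Xi_t)_+]\,\mu(dt)\Big).\qquad∎$$

**Remark 1.** Equation (10) involves only the symmetric part of $K$. Simulating Lévy areas therefore leaves the limit unchanged.

Write $\kappa=\int\sigma\,d\mu$.

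**Corollary 2 (Sharp threshold).** *Under Assumptions 1–2, let $\kappa>0$ and $b=0$, and use the exact propagator. If $h/\lambda\to c\in[0,\infty]$, then*
$$\rho\to1-e^{-\beta\kappa\sqrt c}.$$
*In particular, if $h/\lambda\to\infty$, then $p_{\rm true}\to1$, whatever failure probability the controller reports.*

*Proof.* For finite $c$, this is Theorem 2. Here $1-\rho=\mathcal Z(0,\infty)/\mathcal Z(\infty,0)$, so refining the mesh can only decrease $\rho$. If $c=\infty$, refine to the step $h/\lceil h/(c'\lambda)\rceil$ and let $c'\to\infty$. The last claim follows from the equality in (5). ∎

**Corollary 3 (Boundary correction).** *Under Assumptions 1–2, let $\kappa>0$ and $h/\lambda\to c\in(0,\infty)$. Use the exact propagator with a back-off of $k$ standard deviations, $b=k\sqrt c\,\sigma$. Then*
$$\frac{\mathbb E[e^{-\phi(X_T)/\lambda};S_h]}{\mathbb E[e^{-\phi(X_T)/\lambda};S]}\to e^{(\beta-k)\kappa\sqrt c},\qquad\rho\to1-e^{-\kappa\sqrt c\;\mathbb E[(R-k)_+]}>0.$$

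*Proof.* Apply Theorems 1 and 2. The variable $R$ is unbounded, because the Bessel process is transient and has unbounded marginals. ∎

The correction of [6] corresponds to $k=\beta$. It makes the path integral asymptotically exact by balancing accepted unsafe paths against rejected safe ones. The controller still follows the former.

### B. Higher-order propagation

**Theorem 3.** *Suppose Assumptions 1–2 hold. Let $\hat Y$ be the strong Itô–Taylor scheme of order $\gamma\in\{\frac12,1,\frac32,\dots\}$ with step $h$, exact iterated integrals, and its usual continuous interpolation [18, Sec. 10.6]. Let $S_h$ be the event that $g(\hat Y)<0$ on a mesh of step $h^{2\gamma}$. If $h^\gamma/\lambda\to0$, then $\|\mathbb Q_h-\mathbb Q\|_{\rm TV}\to0$. In particular, $\rho\to0$.*

*Proof.* We run the usual strong convergence proof in $L^p(\mathbb P)$ with $p=1/\lambda$. The Burkholder–Davis–Gundy constant for continuous martingales is $O(\sqrt p)$ [19]. Since $w=\sqrt\lambda W$,
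$$\Big\|\sup_{s\le t}\Big|\int_0^sH\,dw\Big|\Big\|_p\le C\Big(\int_0^t\|H_s\|_p^2\,ds\Big)^{1/2},$$
with $C$ independent of $\lambda$. Give $dw$ weight $1$ and $dt$ weight $2$. An iterated integral of weight $j$ over one step, with bounded integrand, then has norm $O(h^{j/2})$. The Itô–Taylor coefficient functions are bounded and Lipschitz, uniformly in $\lambda\le1$.

Put $\xi=X-\hat Y$. The terms retained by the scheme contribute at most $C(\int_0^t\|\xi_{\underline s}\|_p^2\,ds)^{1/2}$ to $\|\sup_{s\le t}|\xi_s|\|_p$. Remainder terms without noise have weight at least $2\gamma+2$, so they sum to $O(h^\gamma)$.

The other remainder terms have weight at least $2\gamma+1$. Fubini's theorem moves their last noise integration to the outside. Their sum over complete steps is then a single stochastic integral whose integrand has norm $O(h^\gamma)$. The incomplete step contributes at most $CN^{1/p}h^{\gamma+1/2}\le Ch^\gamma$. Gronwall's lemma and Markov's inequality give
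$$\mathbb P(\|X-\hat Y\|>\varepsilon\lambda)\le\big(Ch^\gamma/(\varepsilon\lambda)\big)^{1/\lambda},$$
which is superexponentially small. So is the probability that $X$ oscillates by $\varepsilon\lambda$ within a monitoring step, since it is at most $Ch^{-2\gamma}\exp(-\varepsilon^2\lambda/(Ch^{2\gamma}))$.

Outside these events, both unnormalized densities in (4) lie between the two functions
$$e^{\pm C\varepsilon}\,e^{-\phi(X_T)/\lambda}\,\mathbf 1\{\max_tg(X_t)<\pm C\varepsilon\lambda\}.$$
By Theorem 1, their $L^1$ distance is $(O(\varepsilon)+o(1))\,\mathcal Z(0,\infty)$. Let $\varepsilon\downarrow0$. ∎

**Remark 2.** For $\gamma=1$ and $3/2$, the monitoring step $h^{2\gamma}$ is the finest step used in [1], [9]. The sufficient conditions are then $h\ll\lambda$ and $h\ll\lambda^{2/3}$. Theorem 3 concerns accuracy and does not analyze the cost of adaptive monitoring.

## VII. EXAMPLES

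### A. A scalar system pressed against a wall

Let $dX=dw$, $x_0=-1/2$, $g(x)=x$ and $T>2$, with cost $X_T-\int_0^TX_t\,dt$. The data are cut off far from the optimal path. That path is $-(t-1)^2/2$ on $[0,1]$, zero on $[1,T-1]$, and $-(t-T+1)^2/2$ afterwards. By (9), $\mu$ is Lebesgue measure on $[1,T-1]$. Here $\sigma=1$ and $e=0$, so without back-off
$$\rho\to1-e^{-\beta(T-2)\sqrt c}.$$
For $T=5$ and $h=\lambda$, the limit is about $0.83$. For $h=\lambda/100$, it is still about $0.16$.

### B. The unicycle

Model A of [1] has no drift. Up to constant factors, its columns are $G_1=(\cos\vartheta,\sin\vartheta,0)$ and $G_2=(0,0,1)$. Let $g$ depend only on position, with $\nabla g\ne0$ on the boundary. Suppose Assumption 1 holds and the optimal forward speed is bounded below by a positive constant near $\mathcal C$.

The heading is then tangent to the boundary at contact, so $\sigma=0$ on $\mathcal C$. For perturbations $v=(0,v_2)$, the derivative $\dot g^v$ is linear in $y^v$. The coefficient of the heading perturbation is $u^*_1\,\nabla g\cdot(-\sin\vartheta,\cos\vartheta,0)$, which is bounded away from zero near $\mathcal C$. The heading perturbation can approximate any $L^2$ function, so Assumption 2 holds.

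Because there is no drift, the source in (10) vanishes in the physical coordinates for both Milstein schemes. Table I collects the resulting limits.

**Table I.** Limit of $-\log(1-\rho)$ for $b=0$ and $h/\lambda\to c<\infty$.

| Propagator | Scalar system | Unicycle |
|---|---|---|
| Euler–Maruyama | $\beta(T-2)\sqrt c$ | $c\int e_+\,d\mu$ |
| Milstein, with or without Lévy areas | $\beta(T-2)\sqrt c$ | $0$ |
| Exact | $\beta(T-2)\sqrt c$ | $0$ |

In the scalar system all the risk comes from monitoring, and no propagator removes it. For the unicycle it all comes from propagation, and the Milstein term removes it without Lévy areas.

## VIII. CONCLUSION

Under Assumptions 1–2, the low-temperature hidden risk of a discretized path integral controller is determined by the noiseless optimal trajectory, its multiplier, the propagator, the back-off, and the limit of $h/\lambda$. The limit law gives a sharp step-size threshold for exact propagation when $\kappa>0$, and it quantifies the risk left by any back-off of order $\lambda$. The results are limits without convergence rates. Open problems include terminal contact, nonunique optima, finite samples, replanning with inexact propagators, and the threshold beyond $h\asymp\lambda$ when $\sigma$ vanishes on the contact set.
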